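\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\hat}{\widehat}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\PH}{\mathbb P_{\mathrm{Hum}}}
\newcommand{\pref}{\pi_{\mathrm{ref}}}
\newcommand{\phum}{\pi_{\mathrm{Gen}}^{\mathrm{Hum}}}
\newcommand{\pai}{\pi_{\mathrm{Gen}}^{\mathrm{AI}}}
\newcommand{\PD}{\hat P_{\mathrm{DIPO}}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\bf\Large A Short Proof of the Debiased Expansion for\\ Alignment with Biased AI Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Preference labels from an AI judge can be corrected with a small sample of human labels. \citet{xia2026} construct two such corrections, DB-DPO and DIPO. Their main theorem expands the DIPO estimator with a finite-sample remainder bound, allowing unbounded estimated weights. We give a shorter proof of the full theorem. Swapping the two responses turns a valid observation into another valid observation, so the remainder consists of four i.i.d.\ averages whose means and standard deviations can be read off directly. We then derive the efficiency guarantee from one covariance identity. We also reprove the DB-DPO suboptimality bound, using the range of the log policy ratio in place of an interpolating path of policies.
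\end{abstract}

\noindent{\it Keywords:} Preference learning; AI feedback; Difference estimator; Double robustness; Hilbert projective metric.

\section{Introduction}

Language models are commonly aligned using judgments of which of two responses is better. Direct Preference Optimization (DPO; \citealp{rafailov2023}) fits these judgments with a logistic likelihood. Identity Preference Optimization (IPO; \citealp{azar2024}) maximizes the probability of beating a reference policy. If another language model supplies the judgments, both objectives inherit its errors.

\citet{xia2026} correct these errors with a reweighted human sample, obtaining debiased DPO (DB-DPO) and debiased IPO (DIPO). The result they call their main theorem is their Theorem~2, an asymptotic expansion of DIPO. It is the basis of their semiparametric efficiency guarantee. Their Theorem~1 bounds the suboptimality of DB-DPO.

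The underlying correction is the difference estimator of survey sampling \citep{cassel1976}, which reappears in missing-data analysis \citep{robins1994} and prediction-powered inference \citep{angelopoulos2023}. \citet{dudik2011} compute its bias and variance for policy evaluation, and \citet{kato2020} treat two samples with bounded weights. Controlling the remainder by conditioning on the fitted nuisances and applying Chebyshev's inequality is standard; see \citet[Lemma~1]{kennedy2022}. The closest predecessor of DIPO is the one-sample estimator of \citet{xu2025}, analyzed under bounded ratios. They point out that it uses each comparison twice, once in each order, and our proof builds on that observation. \citet{pham2026} analyze a debiased DPO loss related to DB-DPO.

We ask: \emph{Does the symmetrized, pairwise form of DIPO need an analysis of its own?} It does not, once symmetry is applied to the observations at the outset. Our contributions are as follows.
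\begin{itemize}
\item We prove the main theorem (Theorem~\ref{thm:main}) from one formula for its remainder. This removes the cancellation identity for signed weights, the separate centering of three empirical terms, and the norm estimates for the signed weights and the two-comparison kernel. The same proof covers binary labels and evaluator probabilities.
\item We obtain the efficiency bounds with and without additional prompts from a single calculation, and deduce the efficiency of DIPO.
\item We reprove the DB-DPO bound (Theorem~\ref{thm:dpo}) using one measure of error for curvature, bias and policy value.
\end{itemize}
The original proof of the main theorem is the only one we know. It is already elementary, and ours ends with the same inequalities of H\"older and Chebyshev; the saving lies in the steps before them. No result of \citet{xia2026} is used in our proofs. We do not revisit their finite-step regret bound or their localized and heavy-tailed extensions.

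Section~\ref{sec:prelim} describes the data, and Section~\ref{sec:method} recalls the estimators. Section~\ref{sec:theory} states the results and compares the arguments, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:proofs} contains complete proofs. The proof of Theorem~\ref{thm:main} can be read independently of the others.

\section{Preliminaries}\label{sec:prelim}

\subsection{Preference Data}

A comparison $U=(X,Y^{(1)},Y^{(2)})$ consists of a prompt and two responses. Its swap is $U^\dagger=(X,Y^{(2)},Y^{(1)})$. A human prefers the first response with probability $g(U)$, and the AI judge does so with probability $\tilde g(U)$. Put $d=\tilde g-g$.

The judge and all estimated weights are fitted on independent training data $\mathcal T$. Probabilities and expectations are conditional on $\mathcal T$, except that stochastic orders, limit laws and mean-square errors (MSE) also average over $\mathcal T$. Suprema and minimizers are assumed measurable.

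Under the law $\PH$, the prompt is drawn from $\mathbb P_X$ and the responses are drawn independently from $\phum(\cdot\mid X)$. The human sample consists of i.i.d.\ copies $O_1,\dots,O_n$ of $O=(U,Z,\hat Z)$, where $Z\in\{0,1\}$, $\hat Z\in[0,1]$, and
\begin{equation}\label{eq:model}
U\sim\PH,\qquad \E(Z\mid U)=g(U),\qquad \E(\hat Z\mid U)=\tilde g(U).
\end{equation}
The two labels may be dependent given $U$. Both a binary AI label and the exact probability $\hat Z=\tilde g(U)$ are allowed.

An independent AI sample has i.i.d.\ observations indexed by $i=n+1,\dots,n+N$. Its comparisons follow a law $\Q$, specified below for each method, with the same prompt marginal $\mathbb P_X$. Write $w=\mathrm d\Q/\mathrm d\PH$, and let $\hat w\ge0$ be its estimate. For a function $h$ of a comparison, $\E h$ and $\|h\|_q$ refer to $\PH$, while $\|h\|^2=\E_\Q h^2$.

\subsection{Preference-Based Alignment}

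Let $\Pi$ be a policy class, $\pref$ a reference policy, and $\beta>0$. For a fixed function $W>0$, define
\[
r^\pi(X,Y)=\beta\log\frac{\pi(Y\mid X)}{\pref(Y\mid X)}+\beta\log W(X),
\qquad s_\pi(U)=r^\pi(X,Y^{(1)})-r^\pi(X,Y^{(2)}).
\]
With $\Phi(t)=\log(1+e^t)$, the DPO loss is $\ell_\pi(U,z)=\Phi(s_\pi(U))-zs_\pi(U)$. The Bradley--Terry (BT) model states that $g(U)=\Phi'\{r(X,Y^{(1)})-r(X,Y^{(2)})\}$ for a reward $r$. The value of a policy is $J(\pi)=\E_{X,\,Y\sim\pi(\cdot\mid X)}r(X,Y)$.

IPO uses no reward model. Its target is the preference probability
\[
P(\pi)=\E\mu(X),\qquad
\mu(X)=\E_{Y\sim\pi(\cdot\mid X),\,Y'\sim\pref(\cdot\mid X)}\,g(X,Y,Y').
\]

\section{Debiasing Framework for Preference Alignment}\label{sec:method}

Both estimators in this section are due to \citet{xia2026}.

\subsection{Debiased Direct Preference Optimization}

Here $\Q$ draws the two responses independently from $\pai(\cdot\mid X)$. An AI observation is a comparison $U_i\sim\Q$ with a label $\hat Z_i$ of conditional mean $\tilde g(U_i)$. Since $\ell_\pi(U,\hat Z)-\ell_\pi(U,Z)=(Z-\hat Z)s_\pi(U)$, the debiased loss is
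\begin{equation}\label{eq:dbdpo}
\hat L(\pi)=\frac1N\sum_{i>n}\ell_\pi(U_i,\hat Z_i)-\frac1n\sum_{i\le n}\hat w(U_i)(Z_i-\hat Z_i)s_\pi(U_i).
\end{equation}
The DB-DPO policy $\hat\pi$ minimizes $\hat L$ over $\Pi$.

\subsection{Debiased Identity Preference Optimization}

Fix $\pi$. An AI observation consists of a prompt $X_i$ and conditionally independent responses $Y_i\sim\pi(\cdot\mid X_i)$ and $Y_i^{(1)},Y_i^{(2)}\sim\pref(\cdot\mid X_i)$. The comparisons $U_{ia}=(X_i,Y_i,Y_i^{(a)})$, $a=1,2$, have a common law $\Q$, with density
\[
w(U)=\frac{\pi(Y^{(1)}\mid X)\,\pref(Y^{(2)}\mid X)}{\phum(Y^{(1)}\mid X)\,\phum(Y^{(2)}\mid X)}.
\]
Replacing $\phum$ by its estimate gives $\hat w$. The DIPO estimator is
\begin{equation}\label{eq:dipo}
\PD(\pi)=\frac1{2N}\sum_{i>n}\sum_{a=1}^2\tilde g(U_{ia})
+\frac1{2n}\sum_{i\le n}\{\hat w(U_i)-\hat w(U_i^\dagger)\}(Z_i-\hat Z_i).
\end{equation}
We write $\PD^{\mathrm{prob}}(\pi)$ when $\hat Z_i=\tilde g(U_i)$. For DIPO we retain the standing convention of \citet[Appendix~A.1]{xia2026}:
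\begin{equation}\label{eq:sym}
g(U^\dagger)=1-g(U),\qquad \tilde g(U^\dagger)=1-\tilde g(U).
\end{equation}
Appendix~\ref{sec:position} shows that the second identity cannot be dropped.

\section{Theoretical Properties}\label{sec:theory}

Assumptions and theorems carry the same numbers as in \citet{xia2026}. Each assumption below is implied by its counterpart there; we omit some clauses that are not needed.

\subsection{Theoretical Results for DB-DPO}

\begin{assumption}[Reward realizability]\label{as:real}
We have $r=r^{\pi^*}$ for some $\pi^*\in\Pi$, and $|r^\pi|\le B$ for all $\pi\in\Pi$.
\end{assumption}

\begin{assumption}[Coverage]\label{as:cover}
For some $\epsilon>0$, $\pref\ge\epsilon$ and $\pai\ge\epsilon\pref$. Also $\Q\ll\PH$, and $\|w\|_2$ and $\|\hat w\|_2$ are finite.
\end{assumption}

\begin{assumption}[Model complexity]\label{as:rad}
Let $f_\pi=s_\pi-s_{\pi^*}$, and let $\varepsilon_i$ be independent uniform signs. For some $v\ge1$, $\nu_n\in(0,1]$ and constant $C$,
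\begin{align*}
\E\sup_{\pi\in\Pi}\Big|\frac1N\sum_{i>n}\varepsilon_i(\ell_\pi-\ell_{\pi^*})(U_i,\hat Z_i)\Big|&\le C\sqrt{v/N},\\
\E\sup_{\pi\in\Pi}\Big|\frac1n\sum_{i\le n}\varepsilon_i\hat w(U_i)(Z_i-\hat Z_i)f_\pi(U_i)\Big|&\le C\sqrt{v\nu_n/n}.
\end{align*}
\end{assumption}

\begin{assumption}[Label agreement]\label{as:agree}
We have $\operatorname{ess\,sup}_U\mathbb P(Z\ne\hat Z\mid U)=O_p(\nu_n)$.
\end{assumption}

\begin{theorem}[Suboptimality gap for DB-DPO]\label{thm:dpo}
Under the BT model and Assumptions~\ref{as:real}--\ref{as:rad}, there is a constant $C'$, depending only on $B$ and $C$, such that
\begin{equation}\label{eq:gap}
\E|J(\pi^*)-J(\hat\pi)|\le\frac{C'}{\beta\epsilon}\bigg\{\Big(\frac vN\Big)^{1/4}+\Big(\frac{v\nu_n}n\Big)^{1/4}+\frac{\|(\hat w-w)d\|_2}{\epsilon}\bigg\}.
\end{equation}
If Assumption~\ref{as:agree} also holds, then for fixed $\epsilon$,
\begin{equation}\label{eq:gapOp}
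|J(\pi^*)-J(\hat\pi)|=O_p\bigg[\frac1{\beta\epsilon}\bigg\{\Big(\frac vN\Big)^{1/4}+\Big(\frac{v\nu_n}n\Big)^{1/4}+\nu_n^{1/2}\|\hat w-w\|_2\bigg\}\bigg].
\end{equation}
\end{theorem}

Equation~\eqref{eq:gapOp} is the original conclusion, whose constants may also depend on $\epsilon$. We keep the curvature and symmetrization steps of the original proof. That proof also transfers norms between the two comparison laws using $w\ge\epsilon^4$, and differentiates the value along a path of policies. We avoid both steps by measuring error through the range of $\log(\pi/\pi^*)$ at each prompt. This range is Hilbert's projective distance, which is known to dominate total variation \citep{atar1997,cohen2023}; we prove the simple form that we need. As a by-product, the last term inside the braces in \eqref{eq:gap} has a factor $\epsilon^{-1}$ where the original argument gives $\epsilon^{-2}$.

\subsection{Theoretical Results for DIPO}

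\begin{assumption}[Finite-moment coverage]\label{as:moment}
Every $\pi\in\Pi$ and $\pref$ are absolutely continuous with respect to $\phum$, whose estimate is positive on its support. The weights $w$ and $\hat w$ of all $\pi\in\Pi$ are bounded by a function $\bar w$ with $\E\bar w^\delta\le M_\delta$, for constants $\delta>2$ and $M_\delta<\infty$.
\end{assumption}

Let $e_\delta$ be the supremum of $\|\hat w-w\|_\delta$ over $\pi\in\Pi$. For the fixed policy $\pi$, put
\[
\omega(U)=\tfrac12\{w(U)-w(U^\dagger)\},\qquad
\xi_i=\omega(U_i)\{Z_i-g(U_i)\},\qquad
A_i=\tfrac12\{g(U_{i1})+g(U_{i2})\},
\]
and let $V_X=\Var\mu(X)$, $V_{\mathrm H}=\Var\xi_1$ and $V_{\mathrm A}=\Var A_{n+1}$.

Efficiency refers to the model with $\pi,\pref$ known and $\mathbb P_X,\phum,g$ unknown. The efficiency bound is the supremum of the Cram\'er--Rao bounds over one-parameter submodels \citep[Chapter~25]{vdv1998}. As in \citet{xia2026}, these submodels are generated by bounded perturbations.

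\begin{lemma}\label{lem:eff}
Suppose that Assumption~\ref{as:moment} holds and $0<g<1$. Given $(U_i,Z_i)_{i\le n}$ and $N\ge0$ additional prompts, the efficiency bound for $P(\pi)$ is $V_{\mathrm H}/n+V_X/(n+N)$. When $N=0$, the efficient influence function is $\mu(X)-P(\pi)+\omega(U)\{Z-g(U)\}$.
\end{lemma}

The lemma is used only in Corollary~\ref{cor:eff}. We now state the main theorem.

\begin{theorem}[Asymptotic expansion of DIPO]\label{thm:main}
Under Assumption~\ref{as:moment}, for every fixed $\pi\in\Pi$,
\begin{equation}\label{eq:expansion}
\begin{split}
\PD(\pi)={}&\frac1{2N}\sum_{i>n}\sum_{a=1}^2g(U_{ia})+\frac1n\sum_{i\le n}\omega(U_i)\{Z_i-g(U_i)\}\\
&-\frac1n\sum_{i\le n}\omega(U_i)\{\hat Z_i-\tilde g(U_i)\}+R.
\end{split}
\end{equation}
For each $\alpha\in(0,1)$, with probability at least $1-\alpha$ given $\mathcal T$,
\begin{equation}\label{eq:remainder}
|R|\le\frac1{\sqrt\alpha}\bigg[\frac{\|\tilde g-g\|}{\sqrt N}
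+\frac{M_\delta^{1/\delta}\|\tilde g-g\|_{2\delta/(\delta-2)}+e_\delta}{\sqrt n}\bigg]
+e_\delta\|\tilde g-g\|_{\delta/(\delta-1)}.
\end{equation}
\end{theorem}

For binary $\hat Z$, this is the original statement with its constant equal to one and the unused Assumption~\ref{as:agree} removed. The original proof works throughout with the signed weight $\omega$ and with a kernel that averages two dependent comparisons. It must show that their contributions cancel in expectation, and then bound each of them. Our proof treats one comparison at a time with the density $w$, so the required mean is given by the definition of a density. Because only \eqref{eq:model} is asked of the labels, the theorem applies directly to $\PD^{\mathrm{prob}}$. This yields Corollary~2 of \citet{xia2026}.

\begin{corollary}[Efficiency of fixed-policy evaluation]\label{cor:eff}
Under the conditions of Lemma~\ref{lem:eff}, suppose that, as $n,N\to\infty$,
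\[
\|d\|+\|d\|_{2\delta/(\delta-2)}+e_\delta=o_p(1),\qquad e_\delta\|d\|_{\delta/(\delta-1)}=o_{L^2}(n^{-1/2}).
\]
Let $\hat P_{\mathrm{IPO}}(\pi)$ be an asymptotically linear human-only estimator with the influence function in Lemma~\ref{lem:eff}.
\begin{enumerate}
\item[(i)] If $\liminf\{V_X-(n/N)V_{\mathrm A}\}>0$, then eventually $\mathrm{MSE}(\PD^{\mathrm{prob}}(\pi))<\mathrm{MSE}(\hat P_{\mathrm{IPO}}(\pi))$. This includes the case $N/n\to\infty$ with $V_X>0$.
\item[(ii)] If $N/n\to\infty$, then $\sqrt n\{\PD^{\mathrm{prob}}(\pi)-P(\pi)\}$ converges in law to $\mathcal N(0,V_{\mathrm H})$. Thus the estimator, when regular, attains the limiting efficiency bound.
\end{enumerate}
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

DIPO is the average of two ordinary difference estimators, one using the recorded human comparisons and one using their swaps. Its expansion follows from a mean and a variance bound that hold for both. For DB-DPO, a distance that depends only on the prompt serves both sampling laws and also controls policy value. That argument relies on the uniform coverage condition, which forces a finite response set. The DIPO argument has no such restriction.

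\appendix

\section{Theoretical Proofs}\label{sec:proofs}

\subsection{Proofs of the Main Results}

For DB-DPO we use the symmetrization inequality \citep[Lemma~2.3.1]{vdvw1996}: for i.i.d.\ $T_1,\dots,T_k$, independent uniform signs $\varepsilon_i$, and a class of integrable functions $h$,
\[
\E\sup_h\Big|\sum_{i=1}^k\{h(T_i)-\E h(T_i)\}\Big|\le2\,\E\sup_h\Big|\sum_{i=1}^k\varepsilon_ih(T_i)\Big|.
\]

\begin{proof}[Proof of Theorem~\ref{thm:dpo}]
At a prompt $X$, let $m_\pi(X)=\max\rho-\min\rho$, where $\rho(y)=\beta\log\{\pi(y\mid X)/\pi^*(y\mid X)\}$. The response set is finite because $\pref\ge\epsilon$. We claim that
\begin{equation}\label{eq:range}
|f_\pi|\le m_\pi,\qquad
\E_\Q(f_\pi^2\mid X)\ge\frac{\epsilon^2m_\pi^2}4,\qquad
|J(\pi^*)-J(\pi)|\le\frac{2B}\beta\|m_\pi\|_2.
\end{equation}
The first bound holds because $f_\pi=\rho(Y^{(1)})-\rho(Y^{(2)})$. For the second, whatever $Y^{(2)}$ is, a maximizer or a minimizer of $\rho$ differs from it in $\rho$-value by at least $m_\pi/2$, and $Y^{(1)}$ equals that response with probability at least $\epsilon^2$. For the third, both policies sum to one, so $\max\rho\ge0$ and $\rho\ge-m_\pi$. Hence $\pi=e^{\rho/\beta}\pi^*\ge(1-m_\pi/\beta)\pi^*$, and the total variation $\sum_y(\pi^*-\pi)_+$ is at most $m_\pi/\beta$. Now use $|r|\le B$ and average over $X$.

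Let $D(\pi)=\hat L(\pi)-\hat L(\pi^*)$, $\gamma=\|(\hat w-w)d\|_2$ and $\kappa=e^{-2B}\epsilon^2/32$. Taking expectations in \eqref{eq:dbdpo} gives
\begin{equation}\label{eq:curv}
\E D(\pi)=\E_\Q\{\Phi(s_\pi)-\Phi(s_{\pi^*})-gf_\pi\}+\E\{(\hat w-w)d\,f_\pi\}
\ge\kappa\|m_\pi\|_2^2-\gamma\|m_\pi\|_2.
\end{equation}
The inequality uses $g=\Phi'(s_{\pi^*})$, the bound $\Phi''\ge e^{-2B}/4$ on $[-2B,2B]$, Cauchy--Schwarz, and \eqref{eq:range}. The $\Q$-expectation in \eqref{eq:curv} is the excess population DPO loss, so $\pi^*$ is also the almost surely unique population minimizer.

Put $G=\sup_\pi|D(\pi)-\E D(\pi)|$. Since $D(\hat\pi)\le0$, the right side of \eqref{eq:curv} at $\hat\pi$ is at most $G$. Therefore $\|m_{\hat\pi}\|_2\le\sqrt{G/\kappa}+\gamma/\kappa$. Symmetrization and Assumption~\ref{as:rad} give $\E G\le2C(\sqrt{v/N}+\sqrt{v\nu_n/n})$. Together with Jensen's inequality and \eqref{eq:range}, this proves \eqref{eq:gap}. Finally, $|d(U)|\le\mathbb P(Z\ne\hat Z\mid U)$ gives $\gamma\le O_p(\nu_n)\|\hat w-w\|_2$. Markov's inequality and $\nu_n\le\nu_n^{1/2}$ yield \eqref{eq:gapOp}.
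\end{proof}

We turn to DIPO, beginning with the efficiency bound. The criterion is the usual one, also used in the original proof. We check it for all perturbations and both sampling designs at once.

\begin{proof}[Proof of Lemma~\ref{lem:eff}]
Take bounded $u(X)$, $h(X,Y)$ and $q(U)$ with $\E u=0$, $\E\{h(X,Y^{(1)})\mid X\}=0$ and $q(U^\dagger)=-q(U)$. For small $t$, replace $\mathbb P_X$, $\phum$ and $g$ by $(1+tu)\mathbb P_X$, $(1+th)\phum$ and $g+tqg(1-g)$. The score of the whole sample at $t=0$ is
\[
S=\sum_{i=1}^{n+N}u(X_i)+\sum_{i\le n}\big[h(X_i,Y_i^{(1)})+h(X_i,Y_i^{(2)})+q(U_i)\{Z_i-g(U_i)\}\big].
\]
The target becomes $\E_\Q[(1+tu)\{g+tqg(1-g)\}]$, with derivative $\dot P=\E(u\mu)+\E\{wqg(1-g)\}$ at zero. Swapping preserves $\PH$ and changes the sign of $qg(1-g)$, so $w$ may be replaced here by $\omega$. It follows that
\[
\dot P=\E(\Psi S),\qquad
\Psi=\frac1{n+N}\sum_{i=1}^{n+N}\{\mu(X_i)-P(\pi)\}+\frac1n\sum_{i\le n}\xi_i.
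\]
Indeed, $\Var(Z\mid U)=g(1-g)$, and the cross terms vanish on conditioning on $X$ or $U$. Moreover, $\Psi$ is an $L^2$ limit of scores: take $u=\{\mu-P(\pi)\}/(n+N)$, $h=0$, and $q$ equal to $\omega/n$ clipped to $[-k,k]$, with $k\to\infty$. By Cauchy--Schwarz, the supremum of $\dot P^2/\E S^2$ is therefore $\E\Psi^2=V_X/(n+N)+V_{\mathrm H}/n$. For $N=0$, these same two properties of $\Psi$ identify the efficient influence function.
\end{proof}

Next we prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $O_{i1}=O_i$ and $O_{i2}=(U_i^\dagger,1-Z_i,1-\hat Z_i)$. By exchangeability of the responses and \eqref{eq:sym}, the swapped observation $O_{i2}$ also satisfies \eqref{eq:model}. Swapping changes the signs of $Z-\hat Z$ and $d$, so subtracting the leading terms of \eqref{eq:expansion} from \eqref{eq:dipo} leaves
\begin{equation}\label{eq:R}
R=\frac12\sum_{a=1}^2\bigg\{\frac1N\sum_{i>n}d(U_{ia})+\frac1n\sum_{i\le n}\eta(O_{ia})\bigg\},
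\qquad \eta=(\hat w-w)(Z-\hat Z)-wd.
\end{equation}
Each of the four averages has i.i.d.\ terms. Since $U_{ia}\sim\Q$, the term $d(U_{ia})$ has mean $\E(wd)$ and second moment $\|d\|^2$. By \eqref{eq:model}, $\E(\eta\mid U)=-\hat wd$, and $|Z-\hat Z|\le1$ gives $|\eta|\le|\hat w-w|+|wd|$. Means add and standard deviations are subadditive, so
\begin{equation}\label{eq:moments}
\E R=\E\{(w-\hat w)d\},\qquad
\sd(R)\le\frac{\|d\|}{\sqrt N}+\frac{\|wd\|_2+\|\hat w-w\|_2}{\sqrt n}.
\end{equation}
H\"older's inequality gives
\begin{equation}\label{eq:holder}
|\E R|\le e_\delta\|d\|_{\delta/(\delta-1)},\qquad
\|wd\|_2\le M_\delta^{1/\delta}\|d\|_{2\delta/(\delta-2)},\qquad
\|\hat w-w\|_2\le e_\delta.
\end{equation}
By Chebyshev's inequality, $|R|\le|\E R|+\sd(R)/\sqrt\alpha$ with probability at least $1-\alpha$, which proves \eqref{eq:remainder}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eff}]
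Since $\E(A_i\mid X_i)=\mu(X_i)$, we have $V_{\mathrm A}\ge V_X$. In either case of the corollary, therefore, $n\le N$ eventually. By \eqref{eq:moments} and \eqref{eq:holder}, $\sqrt n\sd(R)$ is then at most $1+2M_\delta^{1/\delta}$ and tends to zero in probability, hence in $L^2$ over $\mathcal T$. Combined with the product condition, this gives $R=o_{L^2}(n^{-1/2})$. Taking $\hat Z_i=\tilde g(U_i)$ in \eqref{eq:expansion}, we obtain
\[
\PD^{\mathrm{prob}}(\pi)-P(\pi)=\frac1N\sum_{i>n}\{A_i-P(\pi)\}+\frac1n\sum_{i\le n}\xi_i+o_{L^2}(n^{-1/2}).
\]
The two averages are centered and independent, so $n\,\mathrm{MSE}(\PD^{\mathrm{prob}}(\pi))=(n/N)V_{\mathrm A}+V_{\mathrm H}+o(1)$. On the other hand, $\sqrt n\{\hat P_{\mathrm{IPO}}(\pi)-P(\pi)\}$ has limit law $\mathcal N(0,V_X+V_{\mathrm H})$. Fatou's lemma for convergence in law gives $\liminf n\,\mathrm{MSE}(\hat P_{\mathrm{IPO}}(\pi))\ge V_X+V_{\mathrm H}$, proving (i).

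If $N/n\to\infty$, the first average is $o_p(n^{-1/2})$ and the central limit theorem applies to the second. Also, $n$ times the bound in Lemma~\ref{lem:eff} tends to $V_{\mathrm H}$. This proves (ii).
\end{proof}

\subsection{The symmetry convention}\label{sec:position}

The proof of Theorem~\ref{thm:main} treats DIPO as $(\hat P_1+\hat P_2)/2$, where $\hat P_a$ is the average of $\tilde g(U_{ia})$ over $i>n$ plus the average of $\hat w(U)(Z-\hat Z)$ over the observations $O_{ia}$. Suppose that $\hat w=w$ and that $g$ satisfies \eqref{eq:sym}, but that $\tilde g$ need not, as with a judge who favors one position. Then $\hat P_1$ is still unbiased. In $\hat P_2$, the AI label attached to a swapped comparison $U$ has conditional mean $1-\tilde g(U^\dagger)$. Consequently,
\[
\E\PD(\pi)-P(\pi)=\tfrac12\,\E_\Q\{\tilde g(U)+\tilde g(U^\dagger)-1\}.
\]
For a judge who always selects the first response, this bias equals $1/2$ at every sample size. The leading terms of \eqref{eq:expansion} have mean $P(\pi)$, so $R\to1/2$ in probability and \eqref{eq:remainder} fails. The convention on $\tilde g$ therefore cannot be omitted from Theorem~\ref{thm:main}.

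\end{document}
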